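\documentclass[12pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\theenumi}{\roman{enumi}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\calP{\mathcal{P}}
\def\calT{\mathcal{T}}

\title{On Toeplitz Tail Dependence Matrices\\
\Large Every Nonempty Compact Convex Set is a Limiting Constraint Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric family of Toeplitz matrices describes the tail dependence of a time series only at those parameter values for which it gives a tail dependence matrix (TDM) in every dimension. We ask which sets arise as this limiting constraint region, for families that are affine in the parameters at finitely many lags and equal to a constant $\beta$ at all later lags. For $\beta=0$ the region is a polyhedron. For each $\beta\in(0,1)$ we show that every nonempty compact convex subset of $\R^p$ occurs, with a number of lags that depends on $p$ alone. When $\beta\in(0,1)$ and the coefficients are rational, a nonempty bounded set occurs if and only if it is the intersection of a computably enumerable collection of rational half-spaces. In particular, there is a single rational one-parameter family for which validity in every dimension is undecidable, and whose constraint intervals converge at no computable rate. In contrast, if a family contains the equi-correlation matrix with entry $\beta\in(0,1)$, its $d$-dimensional constraint polytope approximates the limit at the rate $O(1/d)$. The classification also holds for finitely supported autocorrelations of stationary $\pm1$ sequences.
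\end{abstract}

\section{Introduction}

The tail dependence coefficient of two random variables with continuous distribution functions $F_1$ and $F_2$ is
\[
\chi(X_1,X_2)=\lim_{u\downarrow0}u^{-1}\Pr\big(F_1(X_1)\le u,\ F_2(X_2)\le u\big),
\]
when the limit exists. The matrix of these coefficients for a $d$-dimensional random vector is its tail dependence matrix (TDM), and $\calT_d$ denotes the set of all TDMs. By Theorem 3.3 of \citet{EHW}, a matrix $\mathbf T$ with unit diagonal lies in $\calT_d$ if and only if
\begin{equation}\label{cone}
\mathbf T=\sum_{\mathbf x\in\{0,1\}^d}w_{\mathbf x}\,\mathbf x\mathbf x^{\mathsf T}\qquad\text{for some weights } w_{\mathbf x}\ge0.
\end{equation}
The geometry of this polytope is studied by \citet{FSS}, and a membership algorithm is given by \citet{KSSW}. The membership problem is NP-complete, as shown by \citet{JNS}.

Our starting point is the proposal of \citet{ST} to study the realization problem one parametric family at a time. They compute the constraint polytopes of several families and find that these behave well as $d$ grows. For two-dependent Toeplitz matrices the polygon is the same for all $d\ge6$. For equi-correlation Bernoulli compatible matrices the polygons approach a parabolic region at the rate $1/d$. They close by asking how general such properties are, and whether provably good approximations exist when the polytopes are hard to describe.

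We answer these questions for the class that combines their $m$-dependent and equi-correlation models. It consists of the Toeplitz matrices with first row
\begin{equation}\label{row}
\big(1,\ \alpha_1(\theta),\ \ldots,\ \alpha_m(\theta),\ \beta,\ \beta,\ \ldots\big),
\end{equation}
where the $\alpha_k$ are affine in $\theta\in\R^p$. A time series model needs \eqref{row} to give a TDM in every dimension, and we call the set of such $\theta$ the limiting constraint region. For $\beta=0$ it is a polyhedron. We show that for any $\beta\in(0,1)$, however small, it can be any nonempty compact convex set, and we determine exactly which of these sets arise from rational data. So fixing the family, even one with a single parameter, need not make the realization problem decidable. We also show that the rate $1/d$ holds whenever the family contains the equi-correlation matrix with entry $\beta\in(0,1)$.

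The closest earlier result known to us is that of \citet{CGHU}. They show that on the lattice $\Z^n$, $n\ge2$, every effective convex set is a rational linear image of a face of the set of marginals of shift-invariant measures on a large cube. Related undecidability results in the plane are given by \citet{WN}. These proofs rely on tilings and have no counterpart on $\Z$, where the sets of marginals are polytopes \citep{CGHU}. Our result concerns time series and pairwise information only, and it gives the convex set itself rather than a set that projects onto it. The source of the complexity is the requirement that the coefficient equal $\beta$ at all large lags.

The case $\beta=1/2$ of our result also applies to the problem of \citet{McM} of describing the autocorrelations of $\pm1$ sequences. These are characterized by infinite systems of inequalities; see \citet{EL} for a recent account. For binary sequences with correlations of finite range, \citet{KLS} obtain upper and lower bounds on the realizable densities, and these bounds do not meet even in their simple one-dimensional example.

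In section 2 we state the classification and prove the $O(1/d)$ bound. The proof of the classification is a chain of three reductions. In section 3 we show that two finitely supported covariances force a sequence to be a square wave of random frequency. Local rules between such waves then perform integer arithmetic on their frequencies. In section 4 we replace the local rules by covariances of additional sequences. In section 5 we merge all sequences into one. Section 6 assembles the proof.

\medskip
\noindent{\bf Notation:} We write $\N=\{0,1,\ldots\}$, $I_A$ for an indicator, $\{u\}$ for the fractional part of $u$, and $|A|$ for Lebesgue measure or cardinality. Stationary means strictly stationary. Covariances are not centered, so the autocovariance of $(Y_t)$ is $k\mapsto\E(Y_0Y_k)$.

\section{Limiting Constraint Regions}

Let $\alpha=(\alpha_k)_{k\in\Z}$ be an even sequence with $\alpha_0=1$, and let $\mathbf T_d(\alpha)=(\alpha_{i-j})_{1\le i,j\le d}$. We call $\alpha$ \emph{valid} if $\mathbf T_d(\alpha)\in\calT_d$ for all $d$. The valid sequences form a convex set. We use the following stationary form of \eqref{cone}, in which $\Omega$ is $\{0,1\}^\Z$ with the zero sequence removed.

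\begin{lemma}\label{measure}
The sequence $\alpha$ is valid if and only if there is a shift-invariant, possibly infinite, measure $\nu$ on $\Omega$ with $\int x_0x_k\,d\nu=\alpha_k$ for all $k$.
\end{lemma}

\begin{proof}
Projecting such a $\nu$ on $d$ consecutive coordinates gives \eqref{cone}. Conversely, regard the weights in \eqref{cone} for $\mathbf T_d(\alpha)$ as a measure on the nonzero sequences supported in $\{1,\ldots,d\}$. Let $\nu_d$ be the average of the $d$ translates of this measure that move a point of the window to the origin. The compact open sets $\{x_t=1\}$ cover $\Omega$. On each of them $\nu_d$ has mass at most $1$, and differs from its shift by at most $2/d$ in total variation. So a subsequence converges vaguely to a shift-invariant $\nu$. Finally, $\int x_0x_k\,d\nu_d=(1-|k|/d)_+\,\alpha_k$.
\end{proof}

\begin{example}\label{basic}
The equi-correlation sequence $(1,b,b,\ldots)$ is valid for $0<b\le1$: take $1/b$ times the law of iid Bernoulli$(b)$ variables. The triangular sequence $(1-|k|/\ell)_+$ is valid for every integer $\ell\ge1$: give mass $1/\ell$ to the indicator of each interval of $\ell$ integers.
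\end{example}

A \emph{family of order $m$ with limit $\beta$} is a map $\theta\mapsto\alpha(\theta)$ on $\R^p$ of the form \eqref{row}, with $\alpha_1,\ldots,\alpha_m$ affine. It is \emph{rational} if $\beta$ and all coefficients are rational. Its constraint regions are
\[
\calP_d=\{\theta:\mathbf T_d(\alpha(\theta))\in\calT_d\},\qquad \calP_\infty=\bigcap_{d\ge1}\calP_d.
\]
The set $\calP_\infty$ is closed and convex, and it is compact if the parametrization is injective. We call $K\subseteq\R^p$ \emph{effective} if it is the intersection of a collection of closed rational half-spaces that can be listed by an algorithm. For compact sets this is the notion used in \citep{CGHU}.

\begin{theorem}\label{main}
Let $p\ge1$ and $0<\beta<1$.
\begin{enumerate}
\item There is an integer $m$, depending only on $p$, such that every nonempty compact convex subset of $\R^p$ equals $\calP_\infty$ for some family of order $m$ with limit $\beta$.
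\item Let $\beta$ be rational. A nonempty bounded subset of $\R^p$ equals $\calP_\infty$ for some rational family with limit $\beta$ if and only if it is effective.
\item For $\beta=1/2$, the families in i.\ and ii.\ can be chosen so that $\theta\in\calP_\infty$ if and only if the finitely supported sequence $2\alpha(\theta)-1$ is the autocorrelation of a stationary $\pm1$ sequence with mean zero.
\end{enumerate}
\end{theorem}

The proof is completed in section 6. We first record a consequence.

\begin{corollary}\label{noncomp}
For each rational $\beta\in(0,1)$ there is a rational one-parameter family with limit $\beta$ such that $\calP_\infty=[0,\theta^*]$ with $\theta^*$ not computable. For this family no algorithm decides whether a given rational $\theta$ lies in $\calP_\infty$, and no computable sequence $\varepsilon_d\to0$ satisfies $|\calP_d\setminus\calP_\infty|\le\varepsilon_d$ for all large $d$.
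\end{corollary}

\begin{proof}
Let $H\subseteq\{1,2,\ldots\}$ be computably enumerable and undecidable, and put $\theta^*=1-\sum_{i\in H}4^{-i}$. The interval $[0,\theta^*]$ is effective. The number $\theta^*$ is not computable, since approximations to it would decide $H$. A decision procedure would compute $\theta^*$ by bisection. A computable rate would compute it as well, because the rational intervals $\calP_d$ can be computed from \eqref{cone}.
\end{proof}

\begin{remark}
The restriction $\beta>0$ is needed. If $\beta=0$, then $\nu$-almost every sequence has a support of diameter at most $m$. So the valid sequences are the convex combinations of the finitely many sequences $|S\cap(S+k)|/|S|$, with $\emptyset\ne S\subseteq\{0,\ldots,m\}$, and $\calP_\infty$ is a polyhedron.
\end{remark}

The next result gives a simple condition that excludes the behavior in Corollary \ref{noncomp}.

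\begin{theorem}\label{rate}
For $m\ge1$ and $0<\beta<1$ there is a constant $C=C(m,\beta)$ with the following property. If a family of order $m$ with limit $\beta$ has $\alpha_1(\theta_0)=\cdots=\alpha_m(\theta_0)=\beta$ for some $\theta_0$, then
\[
\theta_0+(1-C/d)(\calP_d-\theta_0)\ \subseteq\ \calP_\infty\ \subseteq\ \calP_d\qquad\text{for } d>C.
\]
\end{theorem}

\begin{proof}
Write $\bar\alpha=(1,\beta,\beta,\ldots)$. Consider the $(m+1)$-dimensional space of sequences that are constant beyond lag $m$, the constant being free. We claim that in this space $\bar\alpha$ is interior to the valid sequences. Fix $k\le m$, and pair $t$ with $t+k$ whenever $t\bmod 2k<k$. Let the pairs be independent, with Bernoulli$(\beta)$ margins and a small correlation of either sign, and apply a uniform random shift modulo $2k$. This moves $\alpha_k$ alone, in either direction. Varying $b$ in Example \ref{basic} supplies the remaining direction, and the claim follows.

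Now let $\alpha$ have order $m$ and limit $\beta$, and let $\mathbf T_d(\alpha)\in\calT_d$ with $d$ large. Put $e_k=\alpha_k-\beta$ and $s=\sum_{|k|\le m}(1-|k|/d)e_k$. Average the weights in \eqref{cone} over cyclic shifts. They then represent the circulant matrix with entries
\[
c_k=\beta+(1-k/d)e_k,\qquad 0\le k\le d/2.
\]
Its eigenvalue $\sum_{|k|\le m}(1-|k|/d)e_k\cos(2\pi k/d)$ is nonnegative, so $s\ge-O(d^{-2})$. For $\bar\alpha$ we have $s=1-\beta>0$. After mixing $\alpha$ with $\bar\alpha$, the latter having weight $O(d^{-2})$, we may assume that $s\ge0$.

Let $\delta(\mathbf x)$ be the proportion of ones in $\mathbf x$, so that $\sum w_{\mathbf x}\delta(\mathbf x)^2=\beta+s/d$. Put $\ell=\lfloor d/2\rfloor$. Draw a level $\delta$ according to the averaged weights. Given $\delta$, concatenate independent copies of the first $\ell$ coordinates of $\mathbf x$ conditioned on $\delta(\mathbf x)=\delta$, and apply a uniform random shift modulo $\ell$. Each coordinate has conditional mean $\delta$. So the resulting shift-invariant measure has second moments
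\[
\beta+\frac sd+\Big(1-\frac k\ell\Big)_+\Big(\big(1-\tfrac kd\big)e_k-\frac sd\Big),\qquad k\ge0.
\]
Add $s/d$ times the triangular sequence and divide by $1+s/d$. We obtain a valid $\alpha'$ that is constant beyond lag $m$ and within $O(1/d)$ of $\alpha$. For $\varepsilon=C/d$ with $C$ large, the sequence
\[
(1-\varepsilon)\alpha+\varepsilon\bar\alpha=(1-\varepsilon)\alpha'+\varepsilon\Big(\bar\alpha+\frac{1-\varepsilon}{\varepsilon}(\alpha-\alpha')\Big)
\]
is valid by the claim. Enlarging $C$ absorbs the preliminary mixing.
\end{proof}

\section{Arithmetic with Square Waves}

We begin with a more flexible realization problem. A \emph{system} consists of
\begin{itemize}
\item a finite alphabet and a set of allowed pairs of consecutive letters;
\item finitely many \emph{observables} $f_j$, which map letters to $\{-1,0,1\}$;
\item \emph{targets} $\gamma_j(k;\theta)$, which are even in $k$, vanish outside a fixed finite set of lags, and are affine in $\theta$ with rational coefficients.
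\end{itemize}
The value $\theta$ is \emph{feasible} if some stationary sequence $(X_t)$ of letters uses only allowed pairs and satisfies $\E(f_j(X_0)f_j(X_k))=\gamma_j(k;\theta)$ for all $j$ and $k$. By passing to blocks of letters, we may use rules and observables that involve any bounded number of consecutive times. We describe a letter as a list of registers. A register is \emph{frozen} if the rules keep it constant in time.

\begin{proposition}\label{system}
Every bounded effective subset of $\R^p$ is the feasible set of a system.
\end{proposition}

For a $\pm1$ sequence $(s_t)$, call $t$ a \emph{mark} if $s_t\ne s_{t-1}$. Let $\xi_t$ be the indicator of a mark at $t$, and let $e_t=\xi_t-\xi_{t-1}$. The \emph{wave} with irrational \emph{slope} $D\in(0,1)$ and \emph{phase} $U\in\R/2\Z$ is
\[
s_t=(-1)^{\lfloor U+tD\rfloor}.
\]
It has a mark at $t$ exactly when $\{U+tD\}<D$. A random wave is \emph{standard} if $D$ and $U$ are independent and uniform.

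The next lemma drives the construction. Its proof uses the coboundary argument of \citet{AGL} and an integrality inequality of the type due to \citet{Yam}. That evenly spread marks minimize convex pair energies goes back to \citet{Hub}.

\begin{lemma}\label{rigid}
A stationary $\pm1$ sequence is a standard wave if and only if
\begin{equation}\label{wavecov}
\E(s_0s_k)=I_{\{k=0\}}\quad\text{and}\quad
\E(e_0e_k)=\tfrac12I_{\{k=0\}}-\tfrac13I_{\{|k|=1\}}+\tfrac1{12}I_{\{|k|=2\}}.
\end{equation}
\end{lemma}

\begin{proof}
If the phase of a wave is uniform given its slope, then
\begin{equation}\label{tri}
\E(s_0s_k\mid D)=\frac8{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi jkD)}{j^2}.
\end{equation}
For a standard wave this gives the first identity. The variables $h_t=\{U+tD\}-1/2$ are pairwise independent and uniform, and $e_t=-(h_t-2h_{t-1}+h_{t-2})$. This gives the second.

Conversely, assume \eqref{wavecov}. Let $D$ be the conditional mean of $\xi_0$ given the invariant $\sigma$-field. If $D\in\{0,1\}$, then $s_{2t}=s_0$ for all $t$. The averages of $s_{2t}$ tend to zero in $L^2$, so $0<D<1$ almost surely.

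The spectral density of $(e_t)$ is $|1-z|^4/12$, and the spectral measure of $(\xi_t-D)$ has no atom at $z=1$. The latter therefore has density $|1-z|^2/12$. Dividing by $z^{-1}-1$ in the spectral representation gives a random variable $h_0$ whose shifts satisfy
\begin{equation}\label{cob}
h_t=h_{t-1}+D-\xi_t,\qquad \E(h_0h_k)=\tfrac1{12}I_{\{k=0\}}.
\end{equation}
Given an irrational $D$, the law of $h_0$ modulo $1$ is invariant under rotation by $D$, and so is uniform. Hence $\E(h_0^2\mid D)\ge1/12$, with equality only if $|h_0|<1/2$ almost surely.

Next let $A$ be the event that $D$ equals a given fraction with reduced denominator $q\ge2$, and put $v_t=\{h_t\}$. Since $h_0-v_0$ is an integer, $(h_0-v_0)(h_0-v_0+1)\ge0$. Equivalently,
\[
h_0^2\ge v_0(1-v_0)-(1-2v_0)h_0.
\]
The variable $(1-2v_0)I_A$ is invariant under the shift by $q$, and the averages of $h_{qt}$ tend to zero in $L^2$. So this variable is orthogonal to $h_0$. On $A$, the points $v_0,\ldots,v_{q-1}$ are equally spaced modulo $1$, and thus
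\[
\frac1q\sum_{t=0}^{q-1}v_t(1-v_t)=\frac{1-q^{-2}}6+\frac{\{qv_0\}(1-\{qv_0\})}{q^2}\ge\frac18.
\]
It follows that $\E(h_0^2I_A)\ge\Pr(A)/8$.

As $\E h_0^2=1/12$, we conclude that almost surely $D$ is irrational and $|h_t|<1/2$ for all $t$. By \eqref{cob}, $(s_t)$ is then the wave with slope $D$ and phase $U=h_0+1-s_0/2$. The shift adds $D$ to $U$ modulo $2$, so $U$ is uniform given $D$.

Finally let $c_k=\E\cos(\pi kD)$. By \eqref{wavecov} and \eqref{tri}, $c_k=-\sum_{j\ge3\text{ odd}}c_{jk}/j^2$ for $k\ge1$. Thus $\sup_{k\ge1}|c_k|\le(\pi^2/8-1)\sup_{k\ge1}|c_k|$. So all these coefficients vanish, and $D$ is uniform.
\end{proof}

We now show that local rules can impose arithmetic relations on slopes. Part ii.\ below is a form of the classical criterion for the inclusion of Beatty sequences; see \citet{Niv}. Part iii.\ uses the idea of \citet{Rob} of obtaining multiplication from divisibility.

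\begin{lemma}\label{rules}
\begin{enumerate}
\item Let waves have slopes $D_1,\ldots,D_J$ and mark indicators $\xi^1,\ldots,\xi^J$, and let $b_0,\ldots,b_J$ be integers. Then $\sum_{j\ge1} b_jD_j\le b_0$ if and only if there are $y_t\in\{0,\ldots,\sum_{j\ge1}|b_j|\}$ with
\[
y_t\ge y_{t-1}+\sum_{j\ge1}b_j\xi^j_t-b_0\qquad\text{for all }t.
\]
\item Let $D'<1/2$. Every mark of the wave $(D,U)$ is a mark of the wave $(D',U')$ if and only if $D'=aD$ and $U'\equiv aU\pmod 1$ for a positive integer $a$. We then call the second wave an $a$-fold of the first.
\item Let three waves with slopes below $1/2$ be an $a$-fold, an $(a+1)$-fold and a $c$-fold of a base wave. There is a fixed local rule, using one extra register, that can be satisfied if and only if $c=a(a+1)$.
\end{enumerate}
In i.\ and iii.\ the extra register can be taken to be a measurable function of the waves that commutes with the shift.
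\end{lemma}

\begin{proof}
{\it i.} Averaging the rule over $t$ gives the inequality. For the converse, let $y_t$ be the supremum over $\ell\ge0$ of the sum of $\sum_jb_j\xi^j_u-b_0$ over $t-\ell<u\le t$. It lies in the stated range, because the number of marks of a wave of slope $D$ at $\ell$ consecutive times is within $1$ of $\ell D$.

{\it ii.} If $U+tD$ crosses an integer, so does $a(U+tD)$. This proves sufficiency. For necessity, the closure of the points $(U+tD,U'+tD')$ in $(\R/\Z)^2$ is a coset of a closed subgroup $G$ that projects onto the first coordinate. Over the arc $(0,D)$ this coset lies in the arc $[0,D']$, whose length is less than $1/2$. Its fibers are cosets of a closed subgroup of the circle, so they are single points.

Hence $G$ is the graph of multiplication by an integer $a$. Thus $D'\equiv aD$ and $U'\equiv aU+u$ modulo $1$, for some $u$. The map $x\mapsto ax+u$ sends $(0,D)$ into $[0,D']$, so $|a|D\le D'$. The integer $D'-aD$ then lies in $[0,1)$, and so vanishes. The two arcs now have equal length, which forces $u\equiv0$.

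{\it iii.} Put $b=a+1$, and speak of $a$-, $b$- and $c$-marks. First require that all $a$-marks and $b$-marks be $c$-marks. By ii., this holds if and only if $c=\kappa ab$ for an integer $\kappa\ge1$. Number the $c$-marks consecutively, giving the number $0$ to a base mark. Then the $b$-marks are those numbered by multiples of $\kappa a$, and the $a$-marks those numbered by multiples of $\kappa b$.

Now take the first $b$-mark strictly after each base mark, and require that the next $c$-mark be an $a$-mark. A three-state register, reset at every base mark, enforces this. The requirement says that $\kappa(a+1)$ divides $\kappa a+1$, that is, $\kappa=1$.
\end{proof}

Every wave in our system has to be standard, so that Lemma \ref{rigid} can certify it. Multiplying a slope by $a$ divides its probability density by $a$. We will therefore compute with large integers only, which is the reason for the lower bound in the next lemma.

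Call $F:\{2,3,\ldots\}\to\N^r$ \emph{tame} if there is an integer polynomial $R$ with two properties. First, $R(n,y,z)=0$ has a solution $z$ over $\N$ exactly when $n\ge2$ and $y=F(n)$. Second, $F(n)$ and some such $z$ are bounded by a polynomial in $n$.

\begin{lemma}\label{arith}
Let $F$ be tame and let $E$ be a sufficiently large power of two. There is a finite list of conditions on positive integers $a_0=1,a_1,\ldots,a_J$, each of them either a homogeneous linear inequality with integer coefficients or of the form $(a_j,a_l)=(a_i+1,a_i(a_i+1))$, such that:
\begin{enumerate}
\item in every solution, for some $n\ge2$,
\[
a_1=n^E,\qquad a_2=(n+1)^E,\qquad a_{2+l}=n^E+F_l(n)\quad(1\le l\le r);
\]
\item for every $n\ge2$ there is such a solution with $n^2\le a_j\le2(n+1)^E$ for all $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add to $R=0$ the equations $u=n^2$ and $u'=(n+1)^2$. Replace each variable $\zeta$ other than $u,u'$ by $\hat\zeta-u$, where $\hat\zeta$ is a new unknown subject to $\hat\zeta\ge u$. The equations are linear in their monomials, with $a_0$ as the constant monomial. Build the monomials by successive multiplications, using
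\[
2xy=T(x+y)-T(x)-T(y),\qquad T(x)=x(x+1),
\]
with a new unknown for each product, each sum $x+y$, each successor and each value of $T$. For polynomially bounded $z$, all these unknowns lie between $n^2$ and $n^e$, where $e$ is fixed.

Let $E\ge\max(e,4)$. Obtain $a_1$ and $a_2$ from $u$ and $u'$ by repeated squaring, using $x^2=T(x)-x$. Finally put $a_{2+l}=a_1+\hat y_l-u$. The new unknowns obey the stated bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{system}]
Let $K$ be the given set.

{\it Step 1: Listing the inequalities.} By a rational affine change of parameters, identify $\R^p$ with the hyperplane $\sum_{i=1}^{p+1}\theta_i=1$ in such a way that $K$ lies in the simplex $\Delta=\{\theta\ge0\}$. We may add multiples of the equation of the hyperplane to any inequality. So $K$ is cut out of $\Delta$ by the inequalities
\[
c\cdot\theta:=\sum_{i\ge1}c_i\theta_i\le c_0,\qquad c\in\mathcal C,
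\]
where $\mathcal C\subseteq\N^{p+2}$ is computably enumerable. By the theorem of Davis, Putnam, Robinson and Matiyasevich (see \citet{Dav}), there is an integer polynomial $P$ such that $c\in\mathcal C$ if and only if $P(c,z)=0$ for some vector $z$ over $\N$. We include in $z$ one variable on which $P$ does not depend.

Code the tuples $(c,z)$ by integers $n$ through the iterated Cantor pairing. This is a polynomial bijection onto $\N$ whose value is at least each of its arguments. Put $c(n)=c$ if $n$ codes a zero $(c,z)$ of $P$, and $c(n)=0$ otherwise. Then the entries of $c(n)$ are at most $n$, the inequality given by $c(n)$ holds on $K$, and every element of $\mathcal C$ equals $c(n)$ for infinitely many $n$.

The map $c(\cdot)$ is tame. Indeed, $P\ne0$ can be written as $P^2=1+w$ with $w\in\N$, and disjunctions and conjunctions of equations can be written as products and sums of squares. Likewise any list of polynomials in $n$ and $c(n)$ with coefficients in $\N$ is tame.

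{\it Step 2: Encoding the inequalities by sets.} Let $M=n^3+1$. Let $F(n)$ list the numbers $lM$, $lM+n^2c_i(n)$ and $3M+n^2c_0(n)+1$, for $0\le l\le3$ and $0\le i\le p+1$. Choose $E\ge16$ as in Lemma \ref{arith}, and put $N=2^{E+3}$. For $n\ge2$ define the \emph{window} $W_n$ and its \emph{cells} by
\[
W_n=\Big(\frac1{N(n+1)^E},\frac1{Nn^E}\Big),\qquad
\Big(\frac1{N(n^E+j+1)},\frac1{N(n^E+j)}\Big),\quad0\le j<4M.
\]
The cells lie in $W_n$. Those with $lM\le j<(l+1)M$ form \emph{slot} $l$. From left to right the slots appear in the order $3,2,1,0$.

For $1\le i\le p+1$ define sets $A_i,B_i\subseteq(0,1)$ by giving them the following numbers of cells of each window. Here $c=c(n)$, and in each slot we take the cells of smallest index.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & slot 3 & slot 2 & slot 1 & slot 0\\ \hline
$B_i$ & $n^2c_0+1$ & $0$ & $n^2c_i$ & $0$\\
$A_i$ & $0$ & $n^2c_i$ & $0$ & $n^2c_0$\\ \hline
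\end{tabular}
\end{center}
Put $\Phi_\theta(x)=\sum_i\theta_i\big(|B_i\cap(0,x)|-|A_i\cap(0,x)|\big)$. We claim that for $\theta\in\Delta$,
\begin{equation}\label{balance}
\theta\in K\iff\Phi_\theta(x)\ge0\text{ for all }x.
\end{equation}

Measure the contribution of $W_n$ to $\Phi_\theta$ in units of $\varepsilon_n=1/(Nn^{2E})$. If all cells had length $\varepsilon_n$, this contribution would start at $0$ and move monotonically, slot by slot, through the values
\[
n^2c_0+1,\qquad n^2(c_0-c\cdot\theta)+1,\qquad n^2c_0+1,\qquad 1.
\]
The true lengths lie between $(1-8M/n^E)\varepsilon_n$ and $\varepsilon_n$. So the accumulated error is at most $32M^2/n^E\le1$. The contribution is also nonnegative while $x$ is in slot $3$. Hence, if $\theta\in K$, every window contributes a nonnegative amount at every $x$.

Conversely, a complete window contributes at most $2\varepsilon_n$, and $\sum_{n'>n}\varepsilon_{n'}\le n\varepsilon_n$. Evaluating $\Phi_\theta\ge0$ at the right end of slot $2$ of $W_n$ gives
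\[
n^2(c_0-c\cdot\theta)+2+2n\ge0.
\]
For fixed $c\in\mathcal C$, let $n\to\infty$ with $c(n)=c$. This yields $c\cdot\theta\le c_0$ and proves \eqref{balance}.

{\it Step 3: The system.} A \emph{decoder} has a frozen label $\iota\in\{1,\ldots,p+1\}$ and $\pm1$ registers $s^0,\ldots,s^J$. For $j\ge1$ we observe $s^j$ and $e^j$, with the targets \eqref{wavecov}. For each $i$ we also observe $I_{\{\iota=i\}}s^0$ and $I_{\{\iota=i\}}e^0$, with $\theta_i$ times those targets.

Suppose that the targets are met. Then $\Pr(\iota=i)=\theta_i$, so $\theta\in\Delta$. By Lemma \ref{rigid}, each $s^j$ with $j\ge1$ is a standard wave, and $s^0$ is a standard wave given $\iota$. Write $D_j$ for the slopes and $D=D_0$. In particular, $D$ is uniform and independent of $\iota$.

The decoder also has a frozen switch, and the following rules, which are local by Lemma \ref{rules}. If the switch is off, we require $N2^ED\ge1$. If it is on, we require that
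\begin{itemize}
\item for $j\ge1$, $D_j\le1/4$ and $s^j$ is an $a_j$-fold of $s^0$ for some $a_j$;
\item the integers $a_j=D_j/D$ satisfy the conditions of Lemma \ref{arith};
\item $ND_1\le1\le ND_2$;
\item for each $l$, either $ND_{2+l}\le1$ or $ND_{2+l}\ge1$, as indicated by a frozen bit.
\end{itemize}
If the switch is off, $D$ lies in no window. If it is on, $D\in W_n$ for the $n$ of Lemma \ref{arith}, and the bits compare the irrational number $D$ with each of the points $1/(N(n^E+F_l(n)))$. So fixed functions of the frozen registers tell whether $D\in A_\iota$ and whether $D\in B_\iota$.

The system consists of two decoders, with data $(\iota,D)$ and $(\iota',D')$, and the further rule
\begin{equation}\label{link}
D\in A_\iota\ \Longrightarrow\ D'\in B_{\iota'}\text{ and }D'\le D.
\end{equation}
If $\theta$ is feasible, then $\Pr(D\in A_\iota,D<x)\le\Pr(D'\in B_{\iota'},D'<x)$ for all $x$. This says that $\Phi_\theta\ge0$, and so $\theta\in K$.

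{\it Step 4: Every $\theta\in K$ is feasible.} We first couple $(\iota,D)$ and $(\iota',D')$, each having the product law of $\theta$ and the uniform distribution. Let $\mu_A(\cdot)=\sum_i\theta_i|A_i\cap\cdot|$, define $\mu_B$ similarly, and let $V$ be uniform on $(0,1)$. If $V$ is below the mass of $\mu_A$, let $D$ be the $V$-quantile of $\mu_A$, and draw $\iota$ from its conditional law given $D$ and $D\in A_\iota$. Otherwise draw $(\iota,D)$ conditioned on $D\notin A_\iota$. Construct $(\iota',D')$ from the same $V$, using the sets $B_i$. Since $\Phi_\theta\ge0$, the rule \eqref{link} holds.

In each decoder give $s^0$ an independent uniform phase $U$. If $D\in W_n$, turn the switch on, fix a solution $a_j(n)$ as in Lemma \ref{arith} ii., and let $s^j$ have slope $a_j(n)D$ and phase $a_j(n)U$. This slope is at most $2(n+1)^E/(Nn^E)\le1/4$.

For $j\ge1$, the law of $D_j$ restricted to the event that the switch is on has density at most $\sum_{n\ge2}n^{-2}<1$. On the complementary event we can therefore choose $D_j$ so that its overall law is uniform. On that event we give $s^j$ an independent uniform phase. All the waves are now standard, so the targets are met. Given the labels and slopes, the waves are jointly stationary. The frozen bits are set to their true values, and Lemma \ref{rules} supplies the remaining registers.
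\end{proof}

\section{Removing the Local Rules}

A system prescribes only some autocovariances, whereas a Toeplitz matrix prescribes everything. The other covariances of the registers above are not known to us. We hide them by splitting each bit into random shares, in the manner of the private circuits of \citet{ISW}.

A \emph{sign process} is a stationary sequence with values in $\{-1,1\}^r$. A \emph{covariance family} is an array $\Gamma_{ij}(k;\theta)$, $1\le i,j\le r$, $k\in\Z$, that is rational affine in $\theta$, vanishes outside a fixed finite set of lags, and satisfies $\Gamma_{ij}(k)=\Gamma_{ji}(-k)$ and $\Gamma_{ii}(0)=1$.

\begin{proposition}\label{hide}
For every system there is a covariance family $\Gamma$ such that $\theta$ is feasible if and only if $\Gamma(\cdot\,;\theta)$ is the covariance of a sign process.
\end{proposition}

\begin{proof}
{\it Step 1: Visible signs.} For each observable $f_j$, add to the alphabet a frozen sign $\sigma_j$ and an unconstrained sign $\eta_j$. Define the signs
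\[
g_j^\pm=\sigma_j\big(f_j\pm\eta_j(1-f_j^2)\big).
\]
If $\theta$ is feasible, take all the $\sigma_j$ and $\eta_j(t)$ uniform, independent, and independent of the original letters. Then, for $a,b\in\{+,-\}$,
\begin{equation}\label{visible}
\E\big(g_j^a(0)g_l^b(k)\big)=I_{\{j=l\}}\Big(\gamma_j(k;\theta)+ab\,\big(1-\gamma_j(0;\theta)\big)I_{\{k=0\}}\Big).
\end{equation}
Conversely, \eqref{visible} implies that $f_j$ meets its target, because $g_j^++g_j^-=2\sigma_jf_j$. Rename these functions of the enlarged letter $g_1,g_2,\ldots$. Our sign process will have a \emph{visible} coordinate $G_i$ for each $g_i$.

{\it Step 2: Gates.} For a sign $y$, let $[y]\in\Z/2\Z$ equal $1$ if $y=-1$ and $0$ otherwise. A \emph{check} is an equation prescribing the product of an even number of signs. A \emph{tie} is the linear equation
\begin{equation}\label{tie}
2w=v_0+v_1+v_2-v_3.
\end{equation}
For signs, \eqref{tie} holds if and only if $v_0v_1v_2v_3=1$ and $w$ is the majority of $v_0,v_1,v_2$. In that case the bits $A=[v_0v_1]$, $B=[v_0v_2]$ and $C=[v_0w]$ satisfy $C=AB$.

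A \emph{gate} consists of four ties on disjoint sets of new signs, indexed by $i,j\in\{0,1\}$, together with the checks $A_{i0}=A_{i1}$ and $B_{0j}=B_{1j}$. Its inputs are $a=A_{00}+A_{10}$ and $b=B_{00}+B_{01}$. Its output is $\sum_{ij}C_{ij}$, which equals $ab$. Each of these three bits is the bracket of a product of an even number of signs. So any affine equation modulo $2$ among such bits is a check.

For each letter $\lambda$ and time $t$ provide a gate, and call its first input $z_\lambda(t)$. These bits are the indicators of an allowed sequence of letters $(X_t)$ if and only if
\begin{itemize}
\item $\sum_\lambda z_\lambda(t)=1$ modulo $2$;
\item $z_\lambda(t)z_{\lambda'}(t)=0$ for $\lambda\ne\lambda'$;
\item $z_\lambda(t)z_{\lambda'}(t+1)=0$ for each pair $(\lambda,\lambda')$ that is not allowed.
\end{itemize}
The first condition is a check. Each of the others is imposed by one more gate, with checks on its inputs and its output.

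The bit $[g_i(X_t)]$ is a sum of some of the $z_\lambda(t)$. So we can also impose, as checks,
\[
G_i(t)G_1(t)=g_i(X_t)g_1(X_t),\qquad G_1(t)G_1(t+1)=g_1(X_t)g_1(X_{t+1}).
\]
They say that $G_i(t)=\kappa\,g_i(X_t)$, for one sign $\kappa$ common to all $i$ and $t$.

{\it Step 3: Replacing checks by ties.} By negating one entry and repeating entries, write any check as $y_1\cdots y_{2n}=1$ with $n\ge2$. Introduce three new sign vectors $u,u',u''$ of length $2n$. Require that $u_iu_i'u_i''y_i=1$ for every $i$, and that each of the three vectors have product $1$. These conditions imply the check.

The condition on the product of $u$ is written as
\[
P_ju_{2j}u_{2j+1}P_{j+1}=1\quad(1\le j<n),
\]
where $P_1=u_1$, $P_n=u_{2n}$, and $P_2,\ldots,P_{n-1}$ are new signs. We do the same for $u'$ and $u''$. Every condition now says that four signs have product $1$. We impose each of them by a tie with a new sign $w$.

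This completes the list of coordinates, of which there are finitely many for each time. Call a coordinate \emph{noise} if it is neither visible nor the $w$ of a tie.

{\it Step 4: The covariance.} Give the visible coordinates the covariance \eqref{visible}. Declare the noise signs, over all coordinates and times, to be orthonormal and orthogonal to the visible signs. Extend this bilinearly to the signs $w$ through \eqref{tie}. The four signs on the right of any tie are orthonormal, so the diagonal entries equal $1$. We obtain a covariance family $\Gamma$.

Suppose that a sign process has covariance $\Gamma(\cdot\,;\theta)$. The difference of the two sides of each tie has second moment zero. So almost surely all ties hold, and hence all checks. By Step 2 the process encodes an allowed stationary sequence $(X_t)$ that satisfies \eqref{visible}. Thus $\theta$ is feasible.

Conversely, let $\theta$ be feasible. Take $(X_t)$ as in Step 1, and put $G_i(t)=g_i(X_t)$. The letters determine the inputs $a,b$ of every gate, an unused input being set to $0$. In each gate take fresh uniform bits $a_0,b_0$, and set $(A_{ij},B_{ij})=(a_0+ia,b_0+jb)$. In each of its ties let $v_0$ be a fresh uniform sign. Since $(A_{ij},B_{ij})$ is uniform, the four signs $v_0,\ldots,v_3$ of one tie are orthonormal. Their common fresh factor $v_0$ makes them orthogonal to the visible signs and to the signs of all other ties in gates.

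For each check, take $u$ and $u'$ fresh, independent and uniform among the vectors with product $1$, and put $u_i''=y_iu_iu_i'$. Condition on the visible signs and the gates. Different checks are then independent, and within one check any two of $u,u',u''$ are independent and uniform. The noise signs attached to $u$ are its products over the singletons and over the sets $\{1,\ldots,2j-1\}$, $2\le j\le n-1$. These sets are distinct, have odd size, and no two are complementary. So the signs are conditionally centered and orthonormal. The same holds for $u'$ and $u''$. The resulting sign process has covariance $\Gamma(\cdot\,;\theta)$.
\end{proof}

\section{From Several Sequences to One}

We now store a sign process in the run lengths of a single binary sequence. The run lengths are chosen so that the second moments force the format, even for the infinite measures allowed by Lemma \ref{measure}.

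\begin{proposition}\label{merge}
For every covariance family $\Gamma$ there is an $m$ with the following property. For each $\beta\in(0,1)$ there is a family $\alpha$ of order $m$ with limit $\beta$, rational if $\beta$ is rational, such that $\alpha(\theta)$ is valid if and only if $\Gamma(\cdot\,;\theta)$ is the covariance of a sign process. If $\beta=1/2$, these conditions are also equivalent to $2\alpha(\theta)-1$ being the autocorrelation of a stationary $\pm1$ sequence with mean zero.
\end{proposition}

\begin{proof}
List every coordinate twice, extend $\Gamma$ accordingly, and let $r$ be the new number of coordinates. Write coordinate $i$ at time $t$ as $Y_{i+rt}$. For every $\theta$, whether realizable or not, $\Gamma$ defines a symmetric bilinear form $\langle\cdot,\cdot\rangle$ on linear expressions in the symbols $Y_j$, $j\in\Z$, with $\langle Y_j,Y_j\rangle=1$.

\medskip\noindent{\it The graph.} Place \emph{main} vertices at the points $40j$, $j\in\Z$. Join each of them to the next by two directed paths with disjoint sets of interior vertices. The \emph{even path} has eight edges of length $5$. The \emph{odd path} has nine edges of lengths $4,5,4,\ldots,5,4$. Both paths are \emph{balanced}, meaning that the alternating sum of their edge lengths is zero. The part of the graph between consecutive main vertices is a \emph{segment}. The \emph{type} of a vertex, edge or path is its class under translation by $r$ segments.

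Perturb the positions of the vertex types by small rational amounts, keeping all paths balanced. Each balance equation involves at least seven vertex types that occur in no other such equation. So a nonzero linear form involving at most six types is not constant on these perturbations, and we can avoid any finite set of values for finitely many such forms. After rescaling, we have integer positions $\pi_v$, an integer period $Q$, and a number $L\le Q/4$ such that all edge lengths lie in $(L,4L/3)$ and, for integers $k_v$ indexed by vertex types,
\begin{equation}\label{generic}
\sum_vk_v\pi_v\equiv0\pmod Q\ \text{ and }\ \sum_v|k_v|\le6\quad\Longrightarrow\quad\text{all }k_v=0.
\end{equation}
In particular, a difference $\pi_v-\pi_u$ with $u,v$ of distinct types determines the pair up to translation by periods.

\medskip\noindent{\it The family.} Given signs $Y_j$, define their \emph{encoding} $(Z_t)_{t\in\Z}$ as follows. It equals $Y_j$ at main vertex $j$. It then changes sign at each later vertex of the even path if $Y_{j+1}=Y_j$, and of the odd path if $Y_{j+1}=-Y_j$. So on segment $j$,
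\[
Z_t=a_t\frac{Y_j+Y_{j+1}}2+b_t\frac{Y_j-Y_{j+1}}2
\]
for fixed signs $a_t,b_t$. We use this formula as the definition of $Z_t$ as a linear expression. It is $\pm Y_j$ or $\pm Y_{j+1}$, and by balance its sum over each segment is zero.

The expression $\delta_t=(Z_t-Z_{t-1})/2$ equals $Y_j$ at main vertex $j$. At the $i$-th interior vertex of a path of segment $j$ it equals $(-1)^i(Y_j\pm Y_{j+1})/2$, with the plus sign for the even path. It vanishes at all other $t$. Define
\[
\rho(k)=\frac1Q\sum_{t=1}^Q\langle Z_t,Z_{t+k}\rangle,\qquad c(k)=\frac1Q\sum_{t=1}^Q\langle\delta_t,\delta_{t+k}\rangle.
\]
Then $\rho$ is rational affine in $\theta$ and vanishes outside a fixed finite set. Also $\rho(0)=1$ and $\sum_k\rho(k)=0$.

Put $\lambda=4\min(\beta,1-\beta)$ and $b=1-\lambda/2\ge0$. Let $\omega(k)=(1-|k|/Q)_+$ if $\beta<1/2$, and $\omega(k)=1$ if $\beta\ge1/2$. Our family is
\begin{equation}\label{family}
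\alpha_k=\frac\lambda4\big(1+\rho(k)\big)+b\,\omega(k).
\end{equation}
It has $\alpha_0=1$ and limit $\beta$, and its order is bounded independently of $\beta$.

We need some values of $c$. The expressions $\delta_t$ at interior vertices of the two different paths of one segment are orthogonal. So for $k>0$, $c(k)$ vanishes unless $k$ is the length of a directed path. Put $p_j^\pm=(1\pm\langle Y_j,Y_{j+1}\rangle)/2$, so that $p_j^++p_j^-=1$. The formulas for $\delta_t$ give the following.
\begin{itemize}
\item At the length of an edge of the even or odd path of segment $j$, $Qc$ equals $-p_j^+$ or $-p_j^-$ respectively.
\item At the length of two consecutive edges of one of these paths, $Qc$ equals $p_j^+$ or $p_j^-$ respectively.
\item The values of $Qc$ at the lengths of the four two-edge paths centered at a main vertex sum to $1$.
\end{itemize}
Summing over types, we find
\begin{equation}\label{count}
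-\sum_{\text{edges}}c(\text{length})=\sum_{\text{two-edge paths}}c(\text{length})=c(0)=\frac1Q\sum_{j=1}^r(8p_j^++9p_j^-).
\end{equation}

\medskip\noindent{\it Sufficiency Part.} Let a sign process have covariance $\Gamma$. Multiply it by one independent uniform sign, encode it, and apply a uniform random shift modulo $Q$. This gives a stationary $\pm1$ sequence $Z$ with mean zero and autocorrelation $\rho$. Take $\lambda$ times the law of $(1+Z)/2$, and add $b$ times the measure of Example \ref{basic} that represents $\omega$. The sum represents \eqref{family}.

For $\beta=1/2$ we have $2\alpha-1=\rho$, and any stationary $\pm1$ sequence with mean zero and autocorrelation $\rho$ makes $\alpha$ valid in the same way. So the last assertion of the proposition will follow from the necessity part.

\medskip\noindent{\it Necessity Part.} Let $\nu$ represent $\alpha$ as in Lemma \ref{measure}. All statements about configurations below hold $\nu$-almost everywhere. Say that $x$ has a \emph{jump} at $t$ if $x_t\ne x_{t-1}$, and call the interval between consecutive jumps a \emph{gap}. Let $\mu_i(k)$ be the measure of the event that there is a jump at $0$ and that the $i$-th jump after it is at $k$. Jumps alternate in direction, so for $k\ge1$
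\[
\sum_{i\ge1}(-1)^i\mu_i(k)=\int(x_0-x_{-1})(x_k-x_{k-1})\,d\nu=2\alpha_k-\alpha_{k-1}-\alpha_{k+1}.
\]
As $\omega$ is affine on $[0,Q]$, this gives
\begin{equation}\label{alt}
\sum_{i\ge1}(-1)^i\mu_i(k)=\lambda c(k),\qquad0<k<4L.
\end{equation}

{\it Step 1: Single gaps.} At the least $k$ with $\mu_1(k)>0$, the alternating sum is negative. Since $c$ vanishes on $(0,L]$, all gaps are longer than $L$. Hence $\mu_1(k)=-\lambda c(k)$ for $0<k<2L$. Call a gap \emph{short} if its length is less than $2L$. Every short gap thus has the length of a unique edge type, which we call its type.

{\it Step 2: Pairs of gaps.} Call two consecutive gaps a \emph{good pair} if their total length $k$ is that of a two-edge path. Then $k<8L/3$, so both gaps are short. By \eqref{generic}, their types are consecutive edges of the graph, in one order or the other.

For such $k$, \eqref{alt} gives $\mu_2(k)\ge\lambda c(k)$. By \eqref{count}, the intensity of good pairs is therefore at least the intensity of short gaps. But a short gap is the first member of at most one good pair, and the second member of at most one. By shift invariance, every short gap forms a good pair with a gap on its left and with a gap on its right.

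We can thus write $\nu=\nu_1+\nu_2$, with both parts shift-invariant. Under $\nu_1$, short gaps cover the whole line. Under $\nu_2$, there are no short gaps.

{\it Step 3: Triples of gaps.} Let $3L<k<4L$. Two consecutive gaps have total length below $8L/3$ under $\nu_1$, and at least $4L$ under $\nu_2$. So $\mu_2(k)=0$, and \eqref{alt} reads $\mu_1(k)+\mu_3(k)=-\lambda c(k)$.

Let $e,f,g$ be the types of three consecutive short gaps. Suppose that in the graph $e$ and $g$ both precede $f$, or both follow $f$. Their total length $k$ is then congruent modulo $Q$ to
\[
\pm(\pi_v+\pi_{v'}-\pi_u-\pi_{u'}),
\]
where $v,v'$ are the ends of $f$, and $u,u'\notin\{v,v'\}$ are the other ends of $e$ and $g$. By \eqref{generic}, $k$ is not a difference of two positions. Hence $c(k)=0$ and $\mu_3(k)=0$, so such triples do not occur.

Consequently, under $\nu_1$ the types of the gaps follow a directed walk in the graph, read either forwards or backwards. That is, $2x-1$ is a translate of an encoding or of a reflected encoding.

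Each such configuration contains, once per period, a gap whose type is one of the two edges leaving main vertex $1$. By Step 1 these gaps have intensity $\lambda(p_1^++p_1^-)/Q=\lambda/Q$. So $\nu_1$ has total mass $\lambda$. By balance, $\int x_0\,d\nu_1=\lambda/2$. By \eqref{count}, the intensity of jumps under $\nu_1$ is $\lambda c(0)$. Under $\nu$ it is $2-2\alpha_1=\lambda c(0)+2b(1-\omega(1))$. Therefore
\begin{equation}\label{rest}
\nu_2(x_0=1)=b,\qquad\nu_2(x_{-1}=0,\ x_0=1)=b\big(1-\omega(1)\big).
\end{equation}

{\it Step 4: The measure $\nu_2$ has second moments $b\,\omega$.} For $\beta\ge1/2$, \eqref{rest} shows that $\nu_2$ has no jumps, and the claim follows.

Let $\beta<1/2$, and put $S_n=x_1+\cdots+x_n$. Since $\sum_k\rho(k)=0$ and $\sum_k\omega(k)=Q$,
\[
\frac1n\int S_n^2\,d\nu=\frac{\lambda n}4+bQ+o(1).
\]
By the Cauchy--Schwarz inequality, $\nu_1$ contributes at least $\lambda n/4$ to the left side. Letting $n\to\infty$, we obtain
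\begin{equation}\label{sumrule}
\sum_{k\in\Z}\int x_0x_k\,d\nu_2\le bQ.
\end{equation}
In particular, under $\nu_2$ every configuration has finitely many ones.

Restrict $\nu_2$ to the event that a run of ones starts at $0$, and let $R$ be the length of this run. By \eqref{rest}, the restriction has mass $b/Q$, and $\int R=b$. Hence $\int R^2\ge bQ$, with equality only if $R=Q$. But $\int R^2$ is the part of the sum in \eqref{sumrule} that comes from pairs of ones in the same run. So $R=Q$, and no configuration has two runs. This proves the claim.

{\it Step 5: Decoding.} By Step 4, the probability measure $\nu_1/\lambda$ has second moments $(1+\rho(k))/4$. Hence the autocovariance of $x_t-x_{t-1}$ under it is $c(k)$, now at every lag. Reflect those configurations that are read backwards. This preserves stationarity and the second moments.

The position of the graph modulo $Q$ is determined by the configuration, and is uniform. Conditioning on it and reading off the signs $Y_j$ gives a sign process, whose randomly shifted encoding has the law just described. Let $i\not\equiv j\pmod r$, and let $k$ be the difference of the positions of the main vertices $j$ and $i$. By \eqref{generic}, only this pair contributes to the autocovariance of the jumps at lag $k$. So
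\[
\E(Y_iY_j)=Qc(k)=\langle Y_i,Y_j\rangle.
\]
The two copies of each original coordinate thus have covariance $1$, and coincide. The cross-covariances of the first copies with the second copies now show that the original coordinates have covariance $\Gamma$, including all autocovariances.
\end{proof}

\section{Proof of the Classification}

\begin{proof}[Proof of Theorem \ref{main}]
For a rational family, a finite rational description of $\calP_d$ can be computed from \eqref{cone} by eliminating the weights. Listing these half-spaces for $d=1,2,\ldots$ shows that $\calP_\infty$ is effective.

Conversely, let $K$ be bounded and effective. Propositions \ref{system}, \ref{hide} and \ref{merge} give, for every $\beta\in(0,1)$, a family with limit $\beta$ and $\calP_\infty=K$. Its order does not depend on $\beta$, and it is rational if $\beta$ is. This proves ii.

For i.\ we use an effective version of the universal convex set of \citet{Grz}. Let $H_1,H_2,\ldots$ be a computable list of all closed rational half-spaces of $\R^p$. For a point $t=\sum_i2\epsilon_i3^{-i}$ of the Cantor set, with $\epsilon_i\in\{0,1\}$, put
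\[
K_t=[0,1]^p\cap\bigcap_{i:\,\epsilon_i=1}H_i.
\]
Every compact convex subset of the cube is one of the $K_t$. Let $S$ be the set of all $(\theta,t,t^2)$ with $t$ in the Cantor set and $\theta\in K_t$, and let $K^*\subseteq\R^{p+2}$ be its convex hull.

To see that $K^*$ is effective, fix digits $\epsilon_1,\ldots,\epsilon_n$, and let $[t_0,t_1]$ be the corresponding Cantor interval. Form the rational polytope
\[
\Big([0,1]^p\cap\bigcap_{i\le n:\,\epsilon_i=1}H_i\Big)\times[t_0,t_1]\times[t_0^2,t_1^2].
\]
Let $S_n$ be the union of these $2^n$ polytopes. The compact sets $S_n$ decrease to $S$. By Carath\'eodory's theorem and compactness, their convex hulls decrease to $K^*$. These hulls are computable rational polytopes, so $K^*$ is effective.

Take a family in $p+2$ parameters with limiting region $K^*$. Its order depends only on $p$. Fix its last two parameters at $(t,t^2)$. By strict convexity of the parabola, the resulting $p$-parameter family has limiting region $K_t$. Any compact convex set can be moved into the cube by an invertible affine change of parameters. This proves i.

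Part iii.\ follows from the last assertion of Proposition \ref{merge}.
\end{proof}

\section{Conclusion and Discussion}

For affine Toeplitz families with a limit $\beta\in(0,1)$, a bounded limiting constraint region has no general property beyond being compact and convex. With rational coefficients, effectiveness is the only further restriction. In particular, for large $m$ the set of all valid $(\alpha_1,\ldots,\alpha_m)$ with limit $\beta$ has planar sections that are not semialgebraic. It therefore has no description by finitely many polynomial inequalities, and none by a semidefinite program with auxiliary variables.

Theorem \ref{rate} and Corollary \ref{noncomp} give two answers, for this class, to the question of \citet{ST} on approximation. A family that contains the equi-correlation matrix with entry $\beta$ is approximated at the rate $1/d$, as in their example. Without such a condition there may be no computable rate.

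The families constructed here are designed for the proof, and their orders are very large. They rely on exact equalities, and we make no claim that their regions are stable under perturbation of the coefficients. It would be interesting to find the least order at which a non-semialgebraic or non-computable region appears. Our method also needs a positive limit. It does not address the stabilization conjecture of \citet{ST}, which concerns $\beta=0$, nor families whose coefficients decay geometrically to zero.

\end{document}
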